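# When do ranks improve the wavelet estimator of a copula density?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The rank-based linear wavelet estimator of a bivariate copula density is compared with its oracle version, which uses the true margins. Let the scaling function have compact support and bounded variation, and let the level $j\to\infty$ with $2^{3j}=O(n)$, or $2^{2j}=O(n)$ in the Haar case. If the density has Sobolev smoothness above $1/2$, ranks *lower* the quadratic risk by $\{2+o(1)\}2^j\mathcal E_j/n$, where $\mathcal E_j$ is the squared norm of its level-$j$ histogram. The same saving holds for the sampling error under the Frank, Gaussian, Student, Gumbel and positively dependent Clayton copulas. At a positive square-integrable density, no unbiased estimator of the coefficients can save more asymptotically, even with known margins. For $C^2$ scaling functions and $2^{3j}=o(n)$, an expansion valid for every square-integrable density shows that the smoothness threshold $1/2$ is sharp.

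*Key words:* Copulas; Nonparametric Estimation; Ranks; Second-order Efficiency; Wavelets.

## 1 Introduction

Nonparametric inference about dependence is usually based on ranks. Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of a pair $(X,Y)$ with continuous margins $F$ and $G$, and suppose that $(U,V)=(F(X),G(Y))$ has a density $c$. When the margins are unknown, the pairs $(U_i,V_i)$ are replaced by the normalized ranks $(R_i/n,S_i/n)$.

Genest, Masiello and Tribouley (2009), hereafter GMT, estimate $c$ by projecting these ranks on the scaling functions of some level $j$. They compare the resulting estimator $\tilde c_j$ with the oracle $\hat c_j$ built from the $(U_i,V_i)$, and they count the distance between the two as a cost. Such an argument can only show that ranks do little harm. It does not say which estimator is better.

Either answer is plausible. Consider a histogram on an $N\times N$ grid. Ranks fix its row and column totals, which removes noise. Indeed, conditioning on a column total lowers the variance of the count in a cell of probability $p$ from about $np$ to about $np(1-Np)$. On the other hand, the grid lines now sit at sample quantiles. The picture is therefore displaced by about $n^{-1/2}$, which is harmful when $c$ is rough.

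This paper evaluates both effects as $N=2^j\to\infty$. There are three findings.

1. If $c\in H^s$ with $s>1/2$, ranks save $\{2\|c\|^2+o(1)\}N/n$ out of a variance of order $N^2/n$. This holds for scaling functions of bounded variation when $N^3=O(n)$, and for the histogram when $N^2=O(n)$. For the usual tail-dependent copulas, the saving is of larger order than $N/n$.
2. For $C^2$ scaling functions and $N^3=o(n)$, the difference of the risks is determined for every square-integrable $c$. At every positive density of local Besov smoothness below $1/2$, ranks lose at infinitely many levels. At smoothness $1/2$, both signs occur.
3. For positive square-integrable $c$, the amount $2\|c\|^2N/n$ is asymptotically the most that unbiased estimators of the coefficients can gain from knowing the margins.

Notation is set in Section 2, and these results are stated in Sections 3–5. Examples appear in Section 6 and limitations are discussed in Section 7. The proofs are collected in the Appendix.

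Earlier work on copula densities gives conditions under which ranks leave rates or first-order limits unchanged. See GMT, Autin et al. (2010) and Seck and Mamane (2023) for wavelets, Janssen et al. (2014) for Bernstein polynomials, and Geenens et al. (2017) for kernels. These results do not give the sign of the difference in risk.

The idea that ranks can help is not new. Charpentier et al. (2007) observed it in simulations. Genest and Segers (2010) proved that for left-tail decreasing copulas, ranks lower the asymptotic covariance of the empirical copula, and hence the variance of monotone functionals. That is the closest earlier result. It does not apply here, because scaling coefficients are not monotone functionals of the copula and their number grows with $n$. The results below require no positive dependence in general.

## 2 The two estimators

Let $\phi$ be the scaling function of an orthonormal multiresolution analysis (Meyer, 1992), with $\int\phi=1$ and support in $[0,L]$ for an integer $L$. Throughout, $\phi$ is real, left-continuous and of bounded variation. This covers the Haar function $\mathbf 1_{(0,1]}$ and all Daubechies scaling functions. In particular, the four-tap function used by GMT has $L^1$ smoothness $2-\log_2\sqrt3>1$; see Villemoes (1994) for the computation of such exponents.

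Put $N=2^j$, $\phi_k(u)=\sqrt N\phi(Nu-k)$ and $\Phi_{kl}(u,v)=\phi_k(u)\phi_l(v)$. The trend $c_j$, the oracle $\hat c_j$ and the rank-based estimator $\tilde c_j$ are the linear combinations of the $\Phi_{kl}$ with coefficients

$$
\alpha_{kl}=E\,\Phi_{kl}(U,V),\qquad
\hat\alpha_{kl}=\frac1n\sum_{i=1}^n\Phi_{kl}(U_i,V_i),\qquad
\tilde\alpha_{kl}=\frac1n\sum_{i=1}^n\Phi_{kl}\Big(\frac{R_i}n,\frac{S_i}n\Big).
$$

Write $\mathrm{MISE}(f,g)=E\|f-g\|^2$. The norm is that of $L^2(\mathbb R^2)$, so that Parseval's identity applies as in the proofs of GMT. In the Haar case it is also the norm on the unit square. The object of study is

$$
\Delta=\mathrm{MISE}(\tilde c_j,c_j)-\mathrm{MISE}(\hat c_j,c_j).
$$

This is finite for every copula. When $c\in L^2$, the approximation errors cancel and $\Delta=\mathrm{MISE}(\tilde c_j,c)-\mathrm{MISE}(\hat c_j,c)$.

Finally, let $I_k=(k/N,(k+1)/N]$, let $\bar c_{kl}$ be the average of $c$ over $I_k\times I_l$, and set

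$$
\mathcal E_j=\frac1{N^2}\sum_{k,l=0}^{N-1}\bar c_{kl}^{\,2}.
$$

Thus $\mathcal E_j-1$ is Pearson's mean square contingency for the $N\times N$ table. As $j$ grows, $\mathcal E_j$ increases from $1$ to $\|c\|^2\le\infty$. In all limits, $c$ is fixed and $j=j(n)\to\infty$.

## 3 The saving due to ranks

The relevant measure of roughness is a weighted quadratic variation of the curve $u\mapsto c(u,\cdot)$. For $\epsilon\in(0,1/2)$, let $\Omega_\epsilon=(0,\epsilon/N)\cup(1-\epsilon/N,1)$. For $1\le k<N$, put

$$
w_k=\frac kN\Big(1-\frac kN\Big),\qquad
\omega_k=\operatorname*{ess\,sup}_{u,u'\in(I_{k-1}\cup I_k)\setminus\Omega_\epsilon}\|c(u,\cdot)-c(u',\cdot)\|_{L^2(0,1)}.
$$

**Condition QV.** For every $\epsilon$, one has $\sum_kw_k\omega_k^2=o(\mathcal E_j)$, and the same is true when the two variables are exchanged.

**Theorem 1.** *Assume Condition QV. Suppose that $N^3=O(n)$, or that $\phi$ is the Haar function and $N^2=O(n)$. Then*

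$$
\Delta=-\{2+o(1)\}\,\frac Nn\,\mathcal E_j,\qquad
\|E\tilde c_j-c_j\|^2=o\Big(\frac Nn\,\mathcal E_j\Big).
$$

Condition QV requires neither boundedness nor square integrability.

**Proposition 1.** *Condition QV holds in each of the following cases.*

*(a) $c\in H^s((0,1)^2)$ for some $s>1/2$.*

*(b) $c$ is $C^1$ on the open square and, with $\bar u=u(1-u)$ and $\bar v=v(1-v)$, there is a constant $K$ such that*

$$
\bar u\,|\partial_1c(u,v)|+\bar v\,|\partial_2c(u,v)|\le K/(\bar u+\bar v).
$$

*Case (b) includes the Frank and Gumbel copulas, the Clayton copulas with positive parameter, and the Gaussian and Student copulas with correlation in $(-1,1)$.*

Growth conditions of type (b) are familiar from Omelka et al. (2009). The five families listed are those fitted by GMT. The level $N\asymp n^{1/(2+2s)}$ that they recommend for smoothness $s$ is covered whenever $s>1/2$. So is the Haar version of their practical algorithm, for which $N\asymp\sqrt n$.

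## 4 The smoothness threshold

For smooth $\phi$, the effect of the displacement can be computed without any smoothness assumption on $c$. Let $\gamma^{(i)}_{kl}=\iint c\,\partial_i\Phi_{kl}$ for $i=1,2$, and define

$$
W_j=\frac1N\sum_{k,l}\operatorname{var}\Big\{\gamma^{(1)}_{kl}\mathbf 1(U\le k/N)+\gamma^{(2)}_{kl}\mathbf 1(V\le l/N)\Big\}.
$$

**Theorem 2.** *Let $\phi$ be $C^2$ and $N^3=o(n)$. Then for every square-integrable copula density,*

$$
\frac nN\,\Delta=\{1+o(1)\}W_j-2\|c\|^2+o(1),
$$

$$
\frac nN\,\mathrm{MISE}(\tilde c_j,\hat c_j)=\{1+o(1)\}W_j+2\|c\|^2+o(1).
$$

When both theorems apply, they force $W_j\to0$, and hence

$$
\mathrm{MISE}(\tilde c_j,c)=\mathrm{MISE}(\hat c_j,c)-\{1+o(1)\}\,\mathrm{MISE}(\tilde c_j,\hat c_j).
$$

The quantity usually counted as the cost of ranks is then, asymptotically, the amount that they save.

For the converse, say that $c$ is locally in the Besov space $B^s_{2,\infty}$ if $\vartheta c\in B^s_{2,\infty}(\mathbb R^2)$ for every $\vartheta\in C_c^\infty((0,1)^2)$.

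**Corollary 1.** *In the setting of Theorem 2, suppose that $c>0$ almost everywhere and that $j(n)$ takes all large integer values. If $0<s\le1/2$ and $c$ is not locally in $B^s_{2,\infty}$, then*

$$
\limsup_{n\to\infty}\ n\Delta/N^{2-2s}=+\infty .
$$

*The same holds with $\mathrm{MISE}(\tilde c_j,\hat c_j)$ in place of $\Delta$.*

This bears on Proposition 1 in the preprint version of GMT, from which their Theorem 1 is deduced. For two derivatives and $N\asymp(n/\log n)^{1/4}$, it asserts that $E\sum(\tilde\alpha_{kl}-\hat\alpha_{kl})^2=O(N\log n/n)$ for all $c\in L^2$. Corollary 1 with $s<1/2$ shows that such a bound needs a smoothness assumption on $c$. Their minimax rate is not contradicted.

## 5 Optimality of the saving

The oracle makes no use of the fact that $U$ and $V$ are uniform. One might therefore expect a better oracle to regain the lead. Among unbiased procedures, this does not happen at order $N/n$.

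**Theorem 3.** *Let $c$ be square-integrable and positive almost everywhere. There is a sequence $\epsilon_j\to0$, depending only on $c$ and $\phi$, with the following property. Let $\check c_j=\sum\check\alpha_{kl}\Phi_{kl}$ be computed from the pairs $(U_i,V_i)$, with $\check\alpha_{kl}$ unbiased for $\alpha_{kl}$ under every square-integrable copula density. Then for all $n$ and $j$,*

$$
\mathrm{MISE}(\check c_j,c)-\mathrm{MISE}(\hat c_j,c)\ge-\frac Nn\,(2\|c\|^2+\epsilon_j).
$$

For a single coefficient, the underlying information bound is that of Bickel et al. (1991). What is new is the evaluation of its sum over the coefficients. Under the hypotheses of Theorem 1, $\tilde c_j$ attains this bound up to $o(N/n)$, with negligible squared bias and without knowing the margins.

## 6 Illustrations

As a first example, take the Haar function and independent variables, with $n$ a multiple of $N$. The cell counts are binomial for the oracle and hypergeometric for the ranks. The two risks are therefore exactly $(N^2-1)/n$ and $(N-1)^2/(n-1)$. Table 1 compares their difference with Theorem 1.

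| $N$ | Oracle | Ranks | Saving | $2N/n$ |
|---|---|---|---|---|
| 8 | 0.0615 | 0.0479 | 0.0136 | 0.0156 |
| 16 | 0.2490 | 0.2199 | 0.0291 | 0.0313 |
| 32 | 0.9990 | 0.9394 | 0.0596 | 0.0625 |

*Table 1. Exact risks of the histogram under independence for $n=1024$.*

Dependence increases the saving. For the Gaussian copula with correlation $\rho$, one has $\mathcal E_j\to1/(1-\rho^2)$. Under tail dependence, $c\notin L^2$ (Beare, 2010), so that $\mathcal E_j\to\infty$. For instance, the Clayton density is $O\{1/\max(u,v)\}$ and has that exact order when $u/2\le v\le2u$, whence $\mathcal E_j\asymp j$. By comparison, projecting the oracle histogram orthogonally on the functions with uniform margins saves only $2(N-1)/n$, whatever the copula.

The second example lies on the threshold. Let $M\ge2$ be a power of two, let $r(u)=(-1)^{\lfloor Mu\rfloor}$, and take

$$
c(u,v)=1+\theta\,r(u)r(v),\qquad 0<\theta<1 .
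$$

This density is in $B^{1/2}_{2,\infty}$. Assume the setting of Theorem 2, and put $\Theta_0=\sum_k\phi(k)^2>0$.

If the support of $\phi_k$ lies inside $[0,1]$ and contains a jump $i/M$, then $\gamma^{(1)}_{kl}=\pm2\theta\,\phi_k(i/M)\int_0^1r\phi_l$ for large $j$. If it lies inside and contains no jump, then $\gamma^{(1)}_{kl}=0$. Each jump line thus contributes $4\theta^2\Theta_0(i/M)(1-i/M)+o(1)$ to $W_j$, while edges and crossings contribute $O(1/N)$. Consequently,

$$
\frac nN\,\Delta\to\frac43\,\theta^2\,\Theta_0\Big(M-\frac1M\Big)-2(1+\theta^2).
$$

Ranks win when the jumps are small enough, and lose when they are numerous enough.

## 7 Discussion

Ranks act on the linear wavelet estimator in two ways. They enforce the marginal constraints, which is worth $2\|c\|^2N/n$, and they displace the estimate, which costs $W_jN/n$. In the setting of Theorem 2, the balance changes at smoothness $1/2$.

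These are second-order results for a fixed density, and they do not alter rates of convergence. The converse was proved only for $C^2$ scaling functions and $N^3=o(n)$. Pointwise loss, thresholded estimators, and the symmetrized algorithm of GMT with filters other than Haar are not covered.

## Appendix

The proofs of Theorems 1 and 2 rest on two ideas. The first is to condition on all but two observations, as in the analysis of deleted estimates by Rogers and Wagner (1978). The second is to replace $c$ locally by a constant, after which only uniform spacings remain.

### A.1 Notation and two lemmas

Throughout, $N^2=O(n)$, $\kappa=N/n$ and $\mathcal E=\mathcal E_j$. The letter $K$ denotes constants that do not depend on $n$, on the indices, or on $\epsilon$. Integrals are over $(0,1)$ unless stated otherwise. The $L^p$ norm of a random variable is written $\|\cdot\|_{(p)}$. A random array is $o_2(x)$ if its expected sum of squares is $o(x^2)$, and $O_2(x)$ is defined likewise.

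Indices run over $\{-L,\dots,N\}$, and $k$ is *interior* if $0\le k<N-L$. The number $\mu_k=\int\phi_k$ is $O(N^{-1/2})$, and equals $N^{-1/2}$ for interior $k$. Cell averages with an index outside $\{0,\dots,N-1\}$ take their value at the nearest index.

Any bounded number of rows or columns contributes $o(\mathcal E)$ to $N^{-2}\sum\bar c_{kl}^{\,2}$. For $c\in L^2$, this follows from the integrability of $c^2$. Otherwise $\mathcal E\to\infty$, while each row contributes at most $1$ because its entries sum to $N$. This fact is used below to discard non-interior indices.

Define

$$
F_*(u)=\frac1n\Big\{1+\sum_{i=3}^n\mathbf 1(U_i<u)\Big\},\qquad a_k=\phi_k(F_*),\qquad d_k=\phi_k(F_*+1/n)-a_k,
$$

and define $G_*$, $b_l$, $e_l$ in the same way from $V_3,\dots,V_n$. Put

$$
A_k=\int a_k-\mu_k,\qquad B_l=\int b_l-\mu_l,\qquad \tau_k=\iint_{u'<u}d_k(u)a_k(u')\,du'du .
$$

Let $\delta=1/n+\sup|F_*(u)-u|+\sup|G_*(v)-v|$ and $\Lambda=L+1+N\delta$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\|\delta\|_{(p)}=O(n^{-1/2})$ for every $p$. Hence all moments of $\Lambda$ are bounded.

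A family $\eta=(\eta_k)$ of random functions on $(0,1)$ is *local* if $\eta_k(u)=0$ when $|Nu-k|>\Lambda$. A local family is *flat* if $|\eta_k|\le K\sqrt N$. With $w_k^*=\max\{(k/N)(1-k/N),1/N\}$, a local family is *admissible* if

$$
\Big\|\int\eta_k\Big\|_{(4)}\le\frac K{\sqrt N},\qquad
\Big\|\int|\eta_k|\Big\|_{(4)}\le K\sqrt{w_k^*},\qquad
\lim_{\epsilon\to0}\limsup_{n\to\infty}\max_k\sqrt N\,\Big\|\int_{\Omega_\epsilon}|\eta_k|\Big\|_{(4)}=0. \tag{1}
$$

Flat families are admissible. The families $\phi=(\phi_k)$, $a$ and $d$ are flat, and so is $d/\kappa$ when the scaling function is Lipschitz. For two families, write

$$
[\eta,\eta']_{kl}=\iint\eta_k(u)\eta'_l(v)c(u,v)\,du\,dv .
$$

The following lemmas also hold with the variables exchanged. They are proved in Sections A.5 and A.6.

**Lemma 1.** *Uniformly in $k$:*

*(a) $EA_k=O(\sqrt N/n)$, $\|A_k\|_{(4)}=O(n^{-1/2})$, and $\sum_l\{n\operatorname{cov}(A_k,B_l)\}^2\le K$.*

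*(b) For interior $k$, $n\operatorname{var}A_k\to1$, $nE\tau_k\to-1$, and $E\int u\,d_k(u)\,du=O(n^{-1}N^{-1/2})$.*

*(c) The families $(a-\phi)/\sqrt\kappa$ and $|d|/\kappa$ are admissible.*

*Parts (a) and (c) remain true when $\phi$ is any left-continuous function of bounded variation supported in $[0,L]$.*

**Lemma 2.** *Let $\eta'$ be flat. Suppose either that Condition QV holds and $\eta$ is admissible, or that $c\in L^2$ and $\eta$ is flat.*

*(a) $[\eta,\eta']_{kl}=\bar c_{kl}\int\eta_k\int\eta'_l+o_2(\sqrt{\mathcal E})$.*

*(b) If $|\eta|$ is also admissible, the array $\iint|\eta_k(u)\eta'_l(v)|\,|c(u,v)-\bar c_{kl}|\,du\,dv$ is $o_2(\sqrt{\mathcal E})$.*

*(c) If real numbers $\pi_{kl}$ satisfy $\sum_l\pi_{kl}^2\le K$ for every $k$, then $N^{-2}\sum\bar c_{kl}^{\,2}|\pi_{kl}|=o(\mathcal E)$.*

### A.2 An expansion common to Theorems 1 and 2

Assume the hypotheses of either theorem. Let $\xi_i$ and $\zeta_i$ be the arrays $\Phi_{kl}(R_i/n,S_i/n)$ and $\Phi_{kl}(U_i,V_i)$, and put $Z=[a,b]-\alpha$.

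*First step: An exact decomposition.* By exchangeability,

$$
\Delta=\frac1n\big\{E\|\xi_1\|^2-E\|\zeta_1\|^2-2\langle\alpha,E\xi_1-\alpha\rangle\big\}+\frac{n-1}n\,E\langle\xi_1-\alpha,\xi_2-\alpha\rangle. \tag{2}
$$

Now $\phi_k(R_1/n)=a_k(U_1)+\mathbf 1(U_2<U_1)d_k(U_1)$, and similarly for $R_2$, $S_1$ and $S_2$. Integrating out the first two observations gives

$$
E\xi_1-\alpha=EZ+\beta,\qquad \beta=E\big([ud,b]+[a,ve]+\Xi\big), \tag{3}
$$

where $(ud)_k(u)=u\,d_k(u)$, $(ve)_l(v)=v\,e_l(v)$, and $|\Xi|\le[|d|,|e|]$ entrywise. It also gives

$$
E\langle\xi_1-\alpha,\xi_2-\alpha\rangle=E\|Z\|^2+E(T_1+T_2+T_3)-2\langle\alpha,\beta\rangle. \tag{4}
$$

Here, with $h_l(u)=\int b_l(v)c(u,v)\,dv$,

$$
T_1=2\sum_{k,l}\iint_{u'<u}d_k(u)a_k(u')h_l(u)h_l(u')\,du'du .
$$

The term $T_2$ is its analogue in the second variable, and

$$
|T_3|\le2\big\langle[|d|,|e|],[|a|,|b|]\big\rangle+2\big\langle[|d|,|b|],[|a|,|e|]\big\rangle .
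$$

*Second step: The negligible terms.* Lemmas 1(c) and 2(a) show that:

- $\alpha$ and $[|a|,|b|]$ are $O_2(\sqrt{\mathcal E})$;
- $[|d|,|b|]$ and $[|a|,|e|]$ are $O_2(\kappa\sqrt{\mathcal E})$;
- $[|d|,|e|]=o_2(\kappa\sqrt{\mathcal E})$, on taking $\eta=|d|/\kappa$ and $\eta'=|e|$.

Hence $E|T_3|=o(\kappa\mathcal E)$ and $\|\beta\|=O(\kappa\sqrt{\mathcal E})$. Also, $\langle\alpha,E\xi_1-\alpha\rangle/n=O(\mathcal E/n)=o(\kappa\mathcal E)$.

The bound on $\beta$ can be improved. By Lemma 2(a),

$$
[ud,b]_{kl}=\bar c_{kl}(\mu_l+B_l)\int u\,d_k+o_2(\kappa\sqrt{\mathcal E}).
$$

By Lemma 1, the factor multiplying $\bar c_{kl}$ has mean $O(1/n)$ for all $k$, and $o(1/n)$ for interior $k$. The same applies to $[a,ve]$. Thus $\|\beta\|=o(\kappa\sqrt{\mathcal E})$ and $\langle\alpha,\beta\rangle=o(\kappa\mathcal E)$.

*Third step: The terms $T_1$ and $T_2$.* Replace both occurrences of $h_l$ in $T_1$ by $\bar h_{kl}=\bar c_{kl}(\mu_l+B_l)$. The error is at most

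$$
2\sum_{k,l}\Big\{\int|d_k||h_l-\bar h_{kl}|\int|a_k||h_l|+|\bar h_{kl}|\int|d_k|\int|a_k||h_l-\bar h_{kl}|\Big\}.
$$

Its mean is $o(\kappa\mathcal E)$ by Lemma 2(b) and the Cauchy–Schwarz inequality. Moreover, $\|\tau_k\|_{(2)}\le K/n$ and $\|(\mu_l+B_l)^2-\mu_l^2\|_{(2)}=o(1/N)$. Lemma 1(b) then yields

$$
ET_1=2\sum_{k,l}\bar c_{kl}^{\,2}\mu_l^2\,E\tau_k+o(\kappa\mathcal E)=-2\kappa\mathcal E+o(\kappa\mathcal E).
$$

The same holds for $T_2$. In view of (2) and (4),

$$
\Delta=\frac{E\|\xi_1\|^2-E\|\zeta_1\|^2}n+\frac{n-1}n\,E\|Z\|^2-4\kappa\mathcal E+o(\kappa\mathcal E). \tag{5}
$$

*Fourth step: The first term of (5).* It vanishes in the Haar case, where $\|\xi_1\|^2=\|\zeta_1\|^2=N^2$.

In general, let $\beta^\circ$ and $Z^\circ$ be the arrays $\beta$ and $Z$ constructed from the function $\phi^2$ instead of $\phi$. The bound $\|\beta^\circ\|=O(\kappa\sqrt{\mathcal E})$ still holds, since it used only Lemmas 1(c) and 2(a). It will be checked below that

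$$
\|EZ\|+\|EZ^\circ\|=o(\sqrt{\kappa\mathcal E}). \tag{6}
$$

There are $O(N^2)$ index pairs, so (3) and (6) give

$$
\frac{|E\|\xi_1\|^2-E\|\zeta_1\|^2|}n=\kappa\,\Big|\sum_{k,l}(EZ^\circ+\beta^\circ)_{kl}\Big|=\kappa\cdot o\big(\sqrt{N^3\mathcal E/n}\big).
$$

This is $o(\kappa\mathcal E)$ when $N^3=O(n)$. It remains to prove (6) and to evaluate $E\|Z\|^2$.

### A.3 Proof of Theorem 1

Write $Z=[a-\phi,b]+[\phi,b-\phi]$. Lemmas 1(c) and 2(a) give

$$
Z_{kl}=\bar c_{kl}(\mu_lA_k+\mu_kB_l+A_kB_l)+o_2(\sqrt{\kappa\mathcal E}).
$$

By Lemma 1(a), the expression in parentheses has mean $O(1/n)$. Therefore $\|EZ\|=O(\kappa\sqrt{\mathcal E})+o(\sqrt{\kappa\mathcal E})$. This argument also applies to $\phi^2$, which proves (6). The claim about the bias then follows from (3).

Next, $\bar c_{kl}A_kB_l=O_2(\kappa\sqrt{\mathcal E})$ is negligible. With $\pi_{kl}=n\operatorname{cov}(A_k,B_l)$, Lemmas 1(a), 1(b) and 2(c) yield

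$$
E\|Z\|^2=\frac1{nN}\sum_{k,l\text{ interior}}\bar c_{kl}^{\,2}\,(2+2\pi_{kl})+o(\kappa\mathcal E)=2\kappa\mathcal E+o(\kappa\mathcal E).
$$

Substitution in (5) completes the proof. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

Here $\mathcal E\to\|c\|^2<\infty$. Let $p_{kl}$ be the integral of $c$ over the window $\{|Nu-k|\le\Lambda,\ |Nv-l|\le\Lambda\}$. Then $\sum p_{kl}^2\le K\Lambda^4/N^2$.

The first and second derivatives of $\Phi_{kl}$ are $O(N^2)$ and $O(N^3)$. Taylor's formula thus gives

$$
Z_{kl}=\frac1n\sum_{i=3}^n\{\psi_{kl}(U_i,V_i)-E\psi_{kl}(U,V)\}+O\big\{(N^3\delta^2+N^2/n)\,p_{kl}\big\},
$$

where

$$
\psi_{kl}(x,y)=\iint\{\mathbf 1(x<u)\,\partial_1\Phi_{kl}+\mathbf 1(y<v)\,\partial_2\Phi_{kl}\}\,c\,du\,dv .
$$

The remainder is $O_2(N^2/n)=o_2(\sqrt\kappa)$. The same is true for $\phi^2$, and so (6) holds.

Let $H_{kl}$ be the random variable whose variance appears in $W_j$. Then $\psi_{kl}(U,V)=H_{kl}+\lambda_{kl}(U)+\lambda^*_{kl}(V)$, where

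$$
\lambda_{kl}(x)=\mathbf 1(x>k/N)\int_x^1\!\!\int_0^1\phi_k'(u)\phi_l(v)c(u,v)\,dv\,du
$$

and $\lambda^*_{kl}$ is defined symmetrically. Each of these functions vanishes outside an interval of length $L/N$. Apply Lemma 2(b) to the flat families $(\phi_k'/N)$ and $(\phi_l)$. One finds

$$
\sum_{k,l}(\gamma^{(1)}_{kl})^2=o(N^2),\qquad
\sum_{k,l}\sup_x\big|\lambda_{kl}(x)+N^{-1/2}\bar c_{kl}\,\phi_k(x)\big|^2=o(N^2),
$$

together with the symmetric relations. In particular, $\sum\sup|\lambda_{kl}|^2=O(N^2)$. It follows that

$$
\sum_{k,l}|\operatorname{cov}(H_{kl},\lambda_{kl}+\lambda^*_{kl})|\le\frac KN\sum_{k,l}\big(|\gamma^{(1)}_{kl}|+|\gamma^{(2)}_{kl}|\big)\big(\sup|\lambda_{kl}|+\sup|\lambda^*_{kl}|\big)=o(N).
$$

It also follows that

$$
\sum_{k,l}\operatorname{var}(\lambda_{kl}+\lambda^*_{kl})=\frac1N\sum_{k,l\text{ interior}}\bar c_{kl}^{\,2}\operatorname{var}\{\phi_k(U)+\phi_l(V)\}+o(N)=2N\|c\|^2+o(N).
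$$

The last step uses Lemma 2(c), which applies because $\sum_l\operatorname{cov}\{\phi_k(U),\phi_l(V)\}^2\le1$ by Bessel's inequality. Therefore

$$
E\|Z\|^2=\kappa\{1+o(1)\}(W_j+2\|c\|^2). \tag{7}
$$

Combined with (5), this proves the first formula.

For the second formula, start from

$$
\mathrm{MISE}(\tilde c_j,\hat c_j)=\frac1nE\|\xi_1-\zeta_1\|^2+\frac{n-1}n\,E\langle\xi_1-\zeta_1,\xi_2-\zeta_2\rangle .
$$

The first term is $O(N^4/n^2)=o(\kappa)$, since $\|\xi_1-\zeta_1\|\le KN^2\delta$. If each $\xi_i$ is replaced by the array $a_k(U_i)b_l(V_i)$, the last expectation becomes $E\|Z\|^2$. This replacement changes each entry by $O(N^2/n)$, and only when $(U_i,V_i)$ is in the corresponding window. The resulting error is at most

$$
K\,E\Big(N^2\delta\cdot\frac{N^2}n\sum_{k,l}p_{kl}^2\Big)=O(N^2n^{-3/2})=o(\kappa).
$$

Relation (7) completes the proof of Theorem 2. ∎

For Corollary 1, it suffices to show that if $W_j=O(N^{1-2s})$, then $c$ is locally in $B^s_{2,\infty}$. As $c>0$, the covariance matrix of $\mathbf 1(U\le u)$ and $\mathbf 1(V\le v)$ is uniformly positive definite on compact subsets of the open square. Hence $\sum(\gamma^{(i)}_{kl})^2=O(N^{2-2s})$ when $(k/N,l/N)$ ranges over such a subset.

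The numbers $-\gamma^{(i)}_{kl}$ are the scaling coefficients of the distribution $\partial_ic$. By the two-scale relations, its wavelet coefficients satisfy the same local bound.

Fix $\vartheta\in C_c^\infty((0,1)^2)$, and keep those terms in the wavelet expansion of $\partial_ic$ whose support meets that of $\vartheta$. Their coefficients at level $j$ have $\ell^2$ norm $O(2^{j(1-s)})$, so their sum belongs to $B^{s-1}_{2,\infty}$ (Meyer, 1992). Thus $\partial_i(\vartheta c)=\vartheta\,\partial_ic+c\,\partial_i\vartheta$ is in $B^{s-1}_{2,\infty}$ for $i=1,2$. Since $\vartheta c\in L^2$, one concludes that $\vartheta c\in B^s_{2,\infty}$. ∎

### A.5 Proof of Lemma 1

Order $U_3,\dots,U_n$ as $U_{(1)}<\dots<U_{(n-2)}$, and put $U_{(0)}=0$ and $U_{(n-1)}=1$. On the $r$th gap, whose length is $D_r=U_{(r)}-U_{(r-1)}$, one has $F_*=r/n$.

Let $x_1,\dots,x_{n-1}$ have mean $\bar x$, mean square $m_2$ and variance $\sigma^2=m_2-\bar x^2$. Representing the $D_r$ as normalized exponential variables gives

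$$
E\sum x_rD_r=\bar x,\qquad \operatorname{var}\sum x_rD_r=\frac{\sigma^2}n,\qquad E\Big(\sum x_rD_r-\bar x\Big)^4\le\frac{9\sigma^4}{(n-1)^2}. \tag{8}
$$

Take $x_r=\phi_k(r/n)$, so that $\sum x_rD_r=\int a_k$. The total variations of $\phi_k$ and $\phi_k^2$ are $O(\sqrt N)$ and $O(N)$. Hence $\bar x=\mu_k+O(\sqrt N/n)$ and $m_2=\int\phi_k^2+O(\kappa)$. This proves the claims about the moments of $A_k$.

Because the supports have bounded overlap, (8) also gives $n\operatorname{var}(\sum t_lB_l)\le K\sum t_l^2$ for all real $t_l$. By duality, this implies the covariance bound in (a).

For interior $k$, one has $x_n=\phi_k(1)=0$. Furthermore, $ED_rD_{r'}=ED_r^2/2=1/\{n(n-1)\}$ for $r\ne r'$. Therefore

$$
E\tau_k=\sum_{r'\le r<n}\frac{(x_{r+1}-x_r)x_{r'}}{n(n-1)}=-\frac{m_2}n,\qquad
E\int u\,d_k=\sum_{r<n}\frac{r(x_{r+1}-x_r)}{n(n-1)}=-\frac{\bar x}n .
$$

This completes (b).

For (c), write $\phi_k(x)=\nu_k((-\infty,x))$, where $\nu_k$ is a signed measure of total variation $O(\sqrt N)$. For $t\in(0,1)$, put $q(t)=U_{(\lfloor nt\rfloor)}$ and $q^-(t)=U_{(\max(\lfloor nt\rfloor-1,0))}$. Then $F_*(u)>t$ exactly when $u>q(t)$, and $F_*(u)+1/n>t$ exactly when $u>q^-(t)$. For any Borel set $S\subset(0,1)$, it follows that

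$$
\int_S|a_k-\phi_k|\le\int_{(0,1)}\big|S\cap[t,q(t)]\big|\,d|\nu_k|(t),\qquad
\int_S|d_k|\le\int_{(0,1)}\big|S\cap[q^-(t),q(t)]\big|\,d|\nu_k|(t),
$$

where intervals are taken without regard to orientation. By (8),

$$
\|q(t)-t\|_{(4)}\le K\big[\{t(1-t)+1/n\}/n\big]^{1/2},\qquad \|q(t)-q^-(t)\|_{(4)}\le K/n .
$$

Minkowski's inequality and part (a) now give the first two conditions in (1).

Finally, take $S=\Omega_\epsilon$. By the Chernoff bound, only the points $t\in\Omega_{2\epsilon}$ contribute, except on an event whose probability is exponentially small in $\epsilon n/N$. Recall that $n/N\ge\sqrt n/K$. For both families, the last quantity in (1) is thus at most

$$
K\max_kN^{-1/2}|\nu_k|(\Omega_{2\epsilon})+o(1)\le K\,|d\phi|\{x:0<\operatorname{dist}(x,\mathbb Z)<2\epsilon\}+o(1).
$$

The first term on the right tends to $0$ with $\epsilon$. ∎

### A.6 Proof of Lemma 2

*Case where $c\in L^2$ and $\eta$ is flat.* The root mean square norm of the array in (b), viewed as a function of $c$, is a seminorm bounded by $K\|c\|$. It tends to zero for Lipschitz functions, and hence for all square-integrable functions. This proves (b), and (a) follows. The same density argument gives

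$$
N^{-2}\sum_{k,l}(\bar c_{kl}-\bar c_{k,l-1})^2=o(\mathcal E). \tag{9}
$$

*Case where Condition QV holds.* Introduce the norm

$$
|h|_j=\Big\{N\sum_l\Big(\int_{I_l}|h|\Big)^2\Big\}^{1/2}\le\min\big(\|h\|_{L^2},\sqrt N\|h\|_{L^1}\big).
$$

Since $\eta'$ is flat,

$$
\sum_l\Big(\int|\eta'_l\,h|\Big)^2\le K\Lambda^2|h|_j^2. \tag{10}
$$

Let $g(u)=c(u,\cdot)$, and let $g_k$ be its average over $I_k$. The margins being uniform, $|g(u)|_j\le\sqrt N$ for almost every $u$. Put $\omega_k'=\omega_k+2\epsilon\sqrt N\,\mathbf 1(k\in\{1,N-1\})$. Then $\sum w_k\omega_k'^2\le o(\mathcal E)+K\epsilon^2$, and for almost every $u\in(I_{k-1}\cup I_k)\setminus\Omega_\epsilon$,

$$
|g(u)-g_{k-1}|_j\le\omega_k',\qquad |g(u)-g_k|_j\le\omega'_k. \tag{11}
$$

Note that $w_k\ge1/(2N)$, and that $\Omega_\epsilon$ has measure $2\epsilon/N$. Letting $n\to\infty$ and then $\epsilon\to0$, one gets

$$
\sum_k\int_{I_k}|g(u)-g_k|_j^2\,du+\frac1N\sum_k|g_k-g_{k-1}|_j^2=o(\mathcal E).
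$$

The same relation with the variables exchanged implies that $N^{-1}\sum_k\sigma_k^2=o(\mathcal E)$, where

$$
\sigma_k^2=\sum_l\int_{I_l}\{g_k(v)-\bar c_{kl}\}^2dv+\frac1N\sum_l(\bar c_{kl}-\bar c_{k,l-1})^2 .
$$

In particular, (9) holds.

Now write $c(u,v)-\bar c_{kl}=\{c(u,v)-g_k(v)\}+\{g_k(v)-\bar c_{kl}\}$. For the second part, telescoping over at most $K\Lambda$ cells and using (10) gives

$$
\sum_l\Big(\int|\eta'_l|\,|g_k-\bar c_{kl}|\Big)^2\le K\Lambda^4\sigma_k^2 .
$$

This is multiplied by $(\int\eta_k)^2$ in (a), and by $(\int|\eta_k|)^2$ in (b). By the first condition in (1), the total contribution has mean at most $KN^{-1}\sum\sigma_k^2=o(\mathcal E)$.

For the first part, (10) and Minkowski's inequality reduce the problem to showing that

$$
E\,\Lambda^2\sum_k\Big(\int|\eta_k(u)|\,|g(u)-g_k|_j\,du\Big)^2=o(\mathcal E). \tag{12}
$$

On the support of $\eta_k$ and outside $\Omega_\epsilon$, relation (11) gives $|g(u)-g_k|_j\le K\sum_{|i-k|\le2\Lambda}\omega'_i$. Use the second condition in (1), the moment bounds on $\Lambda$, and the inequality $w_k^*\le K(1+|i-k|)w_i$. The contribution of this region to (12) is then at most

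$$
K\sum_i\omega_i'^2\sum_k\frac{w_k^*}{(1+|i-k|)^3}\le K\sum_iw_i\omega_i'^2\le o(\mathcal E)+K\epsilon^2 .
$$

On $\Omega_\epsilon$, one has $|g(u)-g_k|_j\le2\sqrt N$, and only the indices within $2\Lambda$ of $0$ or $N$ matter. That region contributes at most $K\max_kN\|\int_{\Omega_\epsilon}|\eta_k|\|_{(4)}^2$. The last condition in (1) and the bound $\mathcal E\ge1$ now yield (12). This proves (a) and (b).

*Proof of (c) in both cases.* Fix an integer $m$. By (9), replacing $\bar c_{kl}^{\,2}$ with $m^{-1}\sum_{i=1}^m\bar c_{k,l+i}^{\,2}$ changes the sum in (c) by $o(\mathcal E)$. Since $m^{-1}\sum_{i=1}^m|\pi_{k,l-i}|\le Km^{-1/2}$, that sum is at most $Km^{-1/2}\mathcal E+o(\mathcal E)$. As $m$ is arbitrary, (c) follows. ∎

### A.7 Proof of Theorem 3

Let $\mathcal A$ be the closure in $L^2(c)$ of the bounded functions $h_1(u)+h_2(v)$. Let $\mathcal B$ be the set of bounded $h$ with $E(h\mid U)=E(h\mid V)=0$.

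The set $\mathcal B$ is dense in $\mathcal A^\perp$. To see this, let $f\in L^2(c)$ be orthogonal to $\mathcal B$. By the Hahn–Banach theorem, $f$ is an $L^1(c)$ limit of bounded additive functions. As $c>0$, a subsequence converges Lebesgue-almost everywhere. By Fubini's theorem, $f(u,v)=h_1(u)-h_2(v)$ for some measurable $h_1$ and $h_2$. Truncating both at $\pm M$ gives bounded additive functions that are dominated by $|f|$ and converge to $f$. Hence $f\in\mathcal A$.

For $h\in\mathcal B$ and small $t$, the function $c(1+th)$ is a square-integrable copula density. Differentiating the unbiasedness identity at $t=0$ gives

$$
\operatorname{cov}\Big\{\check\alpha_{kl},\sum_ih(U_i,V_i)\Big\}=E(\Phi_{kl}h).
$$

By the Cauchy–Schwarz inequality and the density of $\mathcal B$,

$$
n\operatorname{var}\check\alpha_{kl}\ge\operatorname{var}\Phi_{kl}-\operatorname{var}(\Pi\Phi_{kl}),
$$

where $\Pi$ is the orthogonal projection on $\mathcal A$. It remains to show that $\sum\operatorname{var}(\Pi\Phi_{kl})=2N\|c\|^2+o(N)$.

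Let $\mathcal T$ be the operator with kernel $c$ on the mean-zero functions in $L^2(0,1)$. It is compact, and its norm is less than $1$ because $c>0$. Thus

$$
\mathcal G=\begin{pmatrix}I&\mathcal T\\ \mathcal T^*&I\end{pmatrix}
$$

is invertible and $\mathcal G^{-1}-I$ is compact. The normal equations give $\operatorname{var}(\Pi\Phi_{kl})=\langle\mathcal G^{-1}x_{kl},x_{kl}\rangle$, where

$$
x_{kl}=\big(E(\Phi_{kl}\mid U)-\alpha_{kl},\ E(\Phi_{kl}\mid V)-\alpha_{kl}\big).
$$

Let $P_j$ be the projection on the span of the $\phi_l$, and put $\Theta(x)=\sum_k\phi(x-k)^2$. The function $\Theta$ is bounded and periodic with mean $1$. By dominated convergence and Fejér's lemma,

$$
\frac1N\sum_{k,l}E\{E(\Phi_{kl}\mid U)^2\}=\int\Theta(Nu)\,\|P_jc(u,\cdot)\|^2\,du\to\|c\|^2 .
$$

Hence $\sum\|x_{kl}\|^2=2N\|c\|^2+o(N)$.

For any pair $h=(h_1,h_2)$ of bounded mean-zero functions, Bessel's inequality gives $\sum\langle x_{kl},h\rangle^2\le\|c\,(h_1+h_2)\|^2=O(1)$. The operator $\mathcal G^{-1}-I$ is a norm limit of finite-rank operators built from such pairs. It therefore contributes $o(N)$ to the sum. ∎

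### A.8 Proof of Proposition 1

In case (a), one may take $s<1$. The map $g(u)=c(u,\cdot)$ belongs to $H^s((0,1);L^2)$. The Sobolev embedding on each interval $I_{k-1}\cup I_k$ gives

$$
\omega_k^2\le KN^{1-2s}\iint_{(I_{k-1}\cup I_k)^2}\frac{\|g(u)-g(u')\|^2}{|u-u'|^{1+2s}}\,du\,du' .
$$

Thus $\sum\omega_k^2=O(N^{1-2s})\to0$.

In case (b), integration in $v$ gives $\|\partial_1c(u,\cdot)\|\le K\bar u^{-3/2}$. Hence $w_k\omega_k^2\le K_\epsilon\min(k,N-k)^{-2}$ for a constant $K_\epsilon$, and the sum over $k$ is bounded. This suffices when $\mathcal E_j\to\infty$.

Otherwise $c\in L^2$. For fixed $k$, the functions $t\mapsto N^{-1/2}\|c(t/N,\cdot)\|$ are equi-Lipschitz on $[\epsilon,k+1]$ and tend to zero in $L^2$. They therefore tend to zero uniformly, so that $w_k\omega_k^2\to0$. The same holds at the other end of the interval, and dominated convergence completes the argument.

The five families are exchangeable, so it is enough to check that $\bar u|\partial_1c|\le K/\max(\bar u,\bar v)$.

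*Frank.* The density is smooth on the closed square.

*Clayton.* Here $c=(1+\theta)(uv)^{-1-\theta}(u^{-\theta}+v^{-\theta}-1)^{-2-1/\theta}\le(1+\theta)/\max(u,v)$, and $u\,\partial_1\log c$ is bounded.

*Gumbel.* With $x=-\log u$, $y=-\log v$ and $z=(x^\theta+y^\theta)^{1/\theta}$,

$$
c=e^{x+y-z}(xy)^{\theta-1}z^{1-2\theta}(z+\theta-1).
$$

Since $z\ge\max(x,y)$ and $x\ge1-u$, one gets $c\le\theta/\bar u$, and likewise $c\le\theta/\bar v$. Moreover, $\bar u|\partial_1\log c|\le K(1-u)(1+1/x)\le K$.

*Student.* Let $x$ and $y$ be the quantiles of orders $u$ and $v$ for $\nu$ degrees of freedom. Then $\bar u\asymp(1+|x|)^{-\nu}$ and $\bar u\,dx/du\asymp1+|x|$. The formula for the density gives $|\partial_x\log c|\le K/(1+|x|)$ and $c\le K\{1+\min(|x|,|y|)\}^\nu$.

*Gaussian.* Let $x$ and $y$ be normal quantiles and $\rho\ne0$. Then $\bar u\,dx/du\le K$, $|\partial_x\log c|\le K(|x|+|y|)$, and

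$$
c=(1-\rho^2)^{-1/2}\exp\Big\{\frac{x^2}2-\frac{(x-\rho y)^2}{2(1-\rho^2)}\Big\}.
$$

Hence $(1+|x|+|y|)\,c\le K(1+|x|)e^{x^2/2}\le K/\bar u$. By symmetry, the same bound holds with $\bar v$. ∎
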